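# A one-iterate proof of Augmented Lagrangian convergence under the Constant Positive Linear Dependence constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andreani, Birgin, Martínez and Schuverdt proved that a feasible limit point of their Augmented Lagrangian algorithms is a KKT point if it satisfies the Constant Positive Linear Dependence condition. A short, self-contained proof is given under the same hypotheses. It examines a single iterate, and no sequence of multipliers is bounded, normalized or passed to the limit. As an independent supplement, their two theorems on bounded penalty parameters are given one short proof. This part assumes convergent iterates, a nonsingularity condition and suitable choices of the algorithmic parameters.

**Key words.** Nonlinear programming – Augmented Lagrangian methods – KKT systems – positive linear dependence.

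## 1. Introduction

Consider a box $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le u\}$ with $\ell<u$, a continuous mapping $F:\mathbb R^n\to\mathbb R^n$, and a mapping $h:\mathbb R^n\to\mathbb R^m$ of class $C^1$ near $\Omega$. Write $\nabla h(x)=h'(x)^T$, and write $\mathcal P_\Omega$ for the Euclidean projection onto $\Omega$. A point $x\in\Omega$ is *feasible* if $h(x)=0$. A feasible point is a *KKT point* if, for some $\lambda\in\mathbb R^m$,

$$\mathcal P_\Omega[x-F(x)-\nabla h(x)\lambda]=x. \tag{1}$$

The case $F=\nabla f$ corresponds to minimizing $f$ over the feasible points, but $F$ need not be a gradient.

The main theorem of Andreani, Birgin, Martínez and Schuverdt [1, Theorem 3] concerns two Augmented Lagrangian algorithms for this problem. It says that a feasible limit point is a KKT point whenever it satisfies the Constant Positive Linear Dependence (CPLD) condition of Qi and Wei [15]. The earlier analysis of Conn, Gould and Toint [10] required linear independence of the active gradients.

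The proof in [1] constructs an approximate KKT sequence and then refers to the proof of Theorem 2.7 of [15]. The standard complete argument, found with variations in [2,6,15], has four steps:

1. At every iterate, make the gradients that carry nonzero multipliers linearly independent, by Carathéodory's reduction.
2. Pass to a subsequence on which their index set is constant.
3. If the new multipliers are bounded, extract a convergent subsequence and take limits.
4. If they are unbounded, normalize them, extract a convergent subsequence, take limits and contradict CPLD.

This is the simplest earlier proof that we know. Later work reaches the same conclusion from cone continuity [7], or from conditions of quasinormality, error bound or Polyak–Łojasiewicz type [4,5,13]. To recover the CPLD theorem from those results, one must also prove that CPLD implies the condition in question. For quasinormality, this is the subject of [8].

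Here we perform Carathéodory's reduction once, at a single iterate, and replace Steps 2–4 by one observation: a polytope that misses the origin still misses it after its vertices are moved slightly. Both ingredients are classical. The second is the stability of positive linear independence, stated for constraint gradients in [3, Lemma 1.1], for example. Our contribution is to apply it to families that *include $F$*. A relation found at one iterate then gives a relation at the limit point directly. We have not seen the proof arranged in this way. For constant vectors, a close relative is Kager's proof that finitely generated cones are closed [12], which also uses shortest representations but takes limits of normalized coefficients.

Section 2 recalls the algorithms. Section 3 contains the whole proof of the main theorem. Section 4 is the supplement on penalty parameters, and Section 5 concludes.

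**Notation.** The norm $\|\cdot\|$ is the maximum norm, $[v]_i$ is a component of $v$, and $e_1,\dots,e_n$ are the coordinate vectors. Families of vectors are indexed, so repetitions count. A finite family is *positively dependent* if it has a vanishing linear combination with nonnegative coefficients, not all zero. Equivalently, its convex hull contains the origin.

The *active normals* at $v\in\Omega$ are the vectors $e_i$ with $[v]_i=u_i$ and the vectors $-e_i$ with $[v]_i=\ell_i$. Since $\mathcal P_\Omega$ truncates each coordinate separately,

$$\mathcal P_\Omega(v+z)=v\iff z\text{ is a nonnegative combination of the active normals at }v. \tag{2}$$

## 2. Model algorithms

The following scheme contains Algorithms A1 and A2 of [1].

**Algorithm A.** The data are $x_0\in\Omega$, $\tau\in[0,1)$, $\gamma>1$, a bounded box $\Lambda=[\bar\lambda_{\min},\bar\lambda_{\max}]^m$ containing $0$, a vector $\bar\lambda_1\in\Lambda$, a vector $\rho_1\in\mathbb R^m$ with positive components (all equal in A1), and tolerances $\varepsilon_k\to0$. For $k=1,2,\dots$, perform the following steps.

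**Step 1.** *Subproblem.* Find $x_k\in\Omega$ such that the quantities

$$[\lambda_{k+1}]_i=[\bar\lambda_k]_i+[\rho_k]_i\,h_i(x_k),\qquad i=1,\dots,m, \tag{3}$$

$$G_k=F(x_k)+\nabla h(x_k)\lambda_{k+1},\qquad v_k=\mathcal P_\Omega(x_k-G_k),\qquad r_k=v_k-x_k \tag{4}$$

satisfy $\|r_k\|\le\varepsilon_k$. If $r_k=0$ and $h(x_k)=0$, stop at the KKT point $x_k$.

**Step 2.** *Safeguarded multipliers.* Choose $\bar\lambda_{k+1}\in\Lambda$.

**Step 3.** *Penalty parameters.* Put $\Gamma_k=\{i\mid |h_i(x_k)|>\tau\|h(x_{k-1})\|\}$. If $\Gamma_k$ is empty, keep $\rho_{k+1}=\rho_k$. Otherwise, obtain $\rho_{k+1}$ by multiplying by $\gamma$ all the components of $\rho_k$ (Algorithm A1), or only those indexed by $\Gamma_k$ (Algorithm A2).

From now on the generated sequence is assumed to be infinite.

## 3. Convergence to optimal points

Let $x_*$ be feasible. Select some of the gradients $\nabla h_i$ and some of the active normals at $x_*$. Suppose that a nontrivial linear combination of them vanishes at $x_*$, with nonnegative coefficients on the normals. The *CPLD condition* requires every such selection to be linearly dependent throughout a neighborhood of $x_*$.

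To treat all signs alike, let $a_1(x),\dots,a_p(x)$ be the list

$$\nabla h_1(x),\ -\nabla h_1(x),\ \dots,\ \nabla h_m(x),\ -\nabla h_m(x),\ \text{and the active normals at }x_*.$$

Under CPLD, a subfamily of this list that is positively dependent at $x_*$ is linearly dependent near $x_*$. This is trivial if the subfamily contains a pair $\pm\nabla h_i$, and otherwise it is the definition. Moreover, by (1) and (2), $x_*$ is a KKT point if $-F(x_*)$ is a nonnegative combination of $a_1(x_*),\dots,a_p(x_*)$.

**Theorem 1** ([1, Theorem 3]). *Every feasible limit point $x_*$ of Algorithm A at which CPLD holds is a KKT point.*

*Proof.* Put $a_0=F$ and, for a given $k$,

$$b_0=F(x_k)+r_k,\qquad b_j=a_j(x_k)\quad(j=1,\dots,p).$$

Fix one $k$ for which $\|x_k-x_*\|$ and $\|r_k\|$ are so small that:

**(a)** every bound active at $v_k$ is active at $x_*$;

**(b)** for $J\subseteq\{0,\dots,p\}$, if $\{b_j\}_{j\in J}$ is positively dependent, then so is $\{a_j(x_*)\}_{j\in J}$;

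**(c)** for $J\subseteq\{1,\dots,p\}$, if $\{a_j(x_*)\}_{j\in J}$ is positively dependent, then $\{b_j\}_{j\in J}$ is linearly dependent.

These are finitely many requirements, and each holds once the two norms are small. Indeed, (a) holds because $v_k$ is near $x_*$, and (c) is CPLD. For (b), if the convex hull of $\{a_j(x_*)\}_{j\in J}$ misses the origin, it lies at a distance $\delta>0$ from it. Moving each vector by less than $\delta$ moves each convex combination by less than $\delta$. So, by continuity, the convex hull of $\{b_j\}_{j\in J}$ misses the origin too.

By (2), (4) and (a), the vector $x_k-G_k-v_k=-b_0-\nabla h(x_k)\lambda_{k+1}$ is a nonnegative combination of active normals at $x_*$. Hence there is a relation

$$b_0+\sum_{j\in J}y_jb_j=0,\qquad y_j\ge0,\quad J\subseteq\{1,\dots,p\}. \tag{5}$$

Take one with $J$ as small as possible (it may be empty). Then $\{b_j\}_{j\in J}$ is linearly independent. Otherwise $\sum_{j\in J}w_jb_j=0$ with some $w_j>0$, and replacing $y$ by $y-tw$, where $t=\min\{y_j/w_j\mid w_j>0\}$, would remove an index from (5).

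By (5) and (b), applied to $J\cup\{0\}$, there are $\alpha_j\ge0$, not all zero, such that

$$\alpha_0F(x_*)+\sum_{j\in J}\alpha_ja_j(x_*)=0.$$

Since $\{b_j\}_{j\in J}$ is linearly independent, (c) excludes $\alpha_0=0$. Dividing by $\alpha_0$ shows that $x_*$ is a KKT point. □

*Remark 1.* Neither formula (3) nor Steps 2 and 3 of the algorithm were used. The proof shows that, for each feasible CPLD point $x_*$, there is $\eta>0$ with the following property. If a single pair $(x,\lambda)\in\Omega\times\mathbb R^m$ satisfies

$$\|x-x_*\|<\eta,\qquad \|\mathcal P_\Omega[x-F(x)-\nabla h(x)\lambda]-x\|<\eta,$$

then $x_*$ is a KKT point. The number $\eta$ depends only on $F$, $h$, $\Omega$ and $x_*$.

*Remark 2.* Apart from continuity, the only topological fact used is that the convex hull of finitely many fixed points is closed. Neither Farkas' lemma nor the closedness of finitely generated cones is assumed. In fact, when the $a_j$ ($j\ge1$) are constant, the argument proves the latter.

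## 4. Boundedness of the penalty parameters

Theorems 4 and 5 of [1] bound the penalty parameters of Algorithms A1 and A2, respectively. Their proofs take up most of the theoretical part of that paper and rely on estimates from [10]. We prove both at once. The use of a primal-dual error bound for this purpose is known [9,14], and so is the technique of proving such a bound by normalization (see [11]). We add a counting argument that covers both updating rules.

In this section $x_k\to x_*$, where $x_*$ is a KKT point with multiplier $\lambda_*$, and $F$ and $\nabla h$ are differentiable at $x_*$. Put

$$g=F(x_*)+\nabla h(x_*)\lambda_*,\qquad H=F'(x_*)+\sum_{i=1}^m[\lambda_*]_i\nabla^2h_i(x_*),$$

and $J_*=\{i\mid \ell_i<[x_*]_i<u_i\}$. By (1), $g_i=0$ for $i\in J_*$. For $J\subseteq\{1,\dots,n\}$, let $H_J$ be the corresponding principal submatrix of $H$, and let $B_J$ consist of the corresponding columns of $h'(x_*)$.

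**Assumption NS.** *The matrix*

$$M_J=\begin{pmatrix}H_J&B_J^T\\ B_J&0\end{pmatrix}$$

*is nonsingular whenever $J_*\subseteq J\subseteq\{i\mid g_i=0\}$.*

**Assumption P.** *We have $\tau>0$ and $\lambda_*\in\Lambda$. For every $k$, $\bar\lambda_{k+1}$ is the projection of $\lambda_{k+1}$ onto $\Lambda$, and $\varepsilon_k\le\|h(x_k)\|$.*

All these conditions follow from the hypotheses of either theorem of [1], except for $\tau>0$, which is used there tacitly. It cannot be dropped, since with $\tau=0$ every infeasible iterate increases a penalty parameter.

**Lemma 1.** *Under the assumptions of this section, there is $C>0$ such that $\|\lambda_{k+1}-\lambda_*\|\le C\|h(x_k)\|$ for all large $k$.*

*Proof.* Let $J_k=\{i\mid\ell_i<[v_k]_i<u_i\}$. For large $k$, every bound active at $v_k$ is active at $x_*$. Thus $J_*\subseteq J_k$ and, by (4),

$$[G_k]_i=-[r_k]_i\quad(i\in J_k),\qquad [x_k-x_*]_i=-[r_k]_i\quad(i\notin J_k). \tag{6}$$

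By differentiability,

$$G_k-g=H(x_k-x_*)+\nabla h(x_k)(\lambda_{k+1}-\lambda_*)+o(\|x_k-x_*\|). \tag{7}$$

The components of the left-hand side indexed by $J_*$ tend to zero by (6), and $B_{J_*}$ has rank $m$ by NS. Therefore $\lambda_{k+1}\to\lambda_*$ and $G_k\to g$.

Put $t_k=\|x_k-x_*\|+\|\lambda_{k+1}-\lambda_*\|$. If the lemma is false, there is a subsequence on which $t_k>0$ and $\|r_k\|\le\|h(x_k)\|=o(t_k)$. Refining it, we may assume that $J_k=J$ is constant and that

$$(x_k-x_*,\ \lambda_{k+1}-\lambda_*)/t_k\to(d,\mu)\ne0.$$

By (6), $g_i=0$ for $i\in J$ and $d_i=0$ for $i\notin J$. Write $d_J=(d_i)_{i\in J}$. Dividing the components of (7) indexed by $J$ by $t_k$ and taking limits gives $H_Jd_J+B_J^T\mu=0$. Also, $B_Jd_J=\lim h(x_k)/t_k=0$. So $(d_J,\mu)$ is a nonzero vector in the kernel of $M_J$, contrary to NS. □

**Theorem 2.** *Under the assumptions of this section, $\{\rho_k\}$ is bounded for both Algorithm A1 and Algorithm A2.*

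*Proof.* Since $\lambda_*\in\Lambda$, we have $\|\bar\lambda_k-\lambda_*\|\le\|\lambda_k-\lambda_*\|$ for $k\ge2$. Take a large $k$ with $\Gamma_k\ne\emptyset$, and choose $i$ such that

$$|h_i(x_k)|=\|h(x_k)\|>\tau\|h(x_{k-1})\|.$$

By (3) and Lemma 1, applied at $k$ and $k-1$,

$$[\rho_k]_i\|h(x_k)\|\le\|\lambda_{k+1}-\lambda_*\|+\|\bar\lambda_k-\lambda_*\|\le C(1+1/\tau)\|h(x_k)\|.$$

Thus $[\rho_k]_i\le C(1+1/\tau)$. Since $i\in\Gamma_k$, both algorithms now multiply this parameter by $\gamma$. Parameters never decrease, so each $i$ can be chosen only finitely often. Hence $\Gamma_k=\emptyset$ for all large $k$, and $\rho_k$ is eventually constant. □

## 5. Conclusions

The CPLD theorem of [1] follows from one shortest relation at one iterate. Stability of convex hulls carries the relation to the limit point, and CPLD prevents the coefficient of $F$ from vanishing there. Carathéodory's reduction is retained from the standard proof. The selection of a recurring index set, the distinction between bounded and unbounded multipliers, and the limits of multipliers are no longer needed.

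The proof of Theorem 1 shows that multipliers exist at $x_*$. It says nothing about the boundedness of the estimates $\lambda_{k+1}$ computed by the algorithm, a question studied in [4,5].
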